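\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\abs}[1]{\left\lvert #1 \right\rvert}
\newcommand{\set}[1]{\mathcal{#1}}
\renewcommand{\vec}[1]{\mathbf{#1}}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\title[Economies of Scale and Equilibrium Prices]{Sharp Limits on Economies of Scale for the Existence of Bertrand-Nash Equilibrium Prices Under Logit Demand}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Morrow and Skerlos proved that multi-product Bertrand competition under Logit demand with an outside good has a pure-strategy equilibrium when costs are convex. This article determines exactly how far convexity can be relaxed, for those utilities in their class that have finite price sensitivity. Suppose that each product's marginal cost falls with its market share at a rate of at most $\kappa$ divided by its price sensitivity. For every ownership pattern with at least two firms and every vector of sensitivities, we find the largest $\kappa$ that guarantees an equilibrium. It is $27/4$ if no firm has several products, $\max\{1,K(\rho)\}$ if exactly one does, and $K(\rho)$ if two or more do. Here $\rho$ is the largest ratio of two sensitivities within a firm, and $K$ is an explicit function that decreases from $2$ to $0$. Thus no $\kappa>0$ works for all markets. If utilities are linear in price, the last threshold rises to $\max\{1,K(\rho)\}$, so that equilibria are guaranteed even in a range where profit-maximizing prices can jump.
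\end{abstract}

\maketitle

\section{Introduction}

Many differentiated products become cheaper to make as more of them are sold. The theory that supports Logit models of price competition, however, is mostly a theory of constant or increasing marginal costs. This article asks how quickly marginal costs may fall before equilibrium prices can cease to exist, and gives an exact answer for each pattern of product ownership.

For single-product firms, existence under Logit goes back to Milgrom \& Roberts \cite{MR90} and Caplin \& Nalebuff \cite{CN91}, and Gallego et al.\ \cite{GHKP06} allow convex costs. Multi-product profits need not be quasi-concave in prices \cite{HM96}. Existence with multi-product firms and constant marginal costs was nonetheless established by Konovalov \& S\'andor \cite{KS10}, and for wider classes of demand by Gallego \& Wang \cite{GW14} and Nocke \& Schutz \cite{NS18}. More recently, Nocke \& Schutz \cite{NS25} found an ordinal potential for such games, which dispenses with curvature conditions on demand when marginal costs are constant. The result closest to ours is that of Morrow \& Skerlos \cite[Section 5]{MS10}, who cover multi-product firms, nonlinear utilities and convex costs. They point out two places where their argument breaks down for concave costs, and leave open whether the conclusion does too.

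That scale economies can cause trouble is well understood. Jumps in best replies are a classical source of non-existence \cite{RS77}, and Cachon \& Harker \cite{CH02} study the difficulties that scale economies create in a duopoly of single-product firms. Network effects under Logit \cite{ADT92,DCW16} alter profits in a similar way. In particular, Du, Cooper \& Wang \cite{DCW16} show that a monopolist may then price identical products differently, a phenomenon used in one of our examples. We know of no earlier exact threshold for the existence of Logit price equilibria with concave costs, nor of an existence theorem for competing multi-product Logit firms with falling marginal costs.

Section \ref{SEC:Model} sets out the model and states the classification. Economies of scale are measured by a number $\kappa$ that does not depend on the currency. If utility is $v-\alpha p$, marginal cost may fall by at most $\kappa/\alpha$ per unit of market share, where $1/\alpha$ is the markup of a very small firm. The largest $\kappa$ that guarantees an equilibrium is $27/4$ for single-product firms. It drops to at most $2$ as soon as one firm has a second product, and equals $2$ when price sensitivity is constant within each firm. As sensitivities within a firm spread apart, the threshold falls further. It stops at exactly $1$ if utilities are linear or only one firm has several products. Otherwise it tends to $0$.

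Section \ref{SEC:Concave} proves existence in the range where profits are concave in market shares. Passing to shares is a known device \cite{DKT09,LH11}, and the single-product bound is an elementary consequence of it. For several products the sharp constant comes from a weighted covariance inequality.

Section \ref{SEC:Monotone} proves existence for $\kappa\le1$ when utilities are linear or at most one firm has several products. Profit-maximizing prices need not be unique in this range, so the method of \cite{MS10}, which rests on their uniqueness, cannot reach it. We show instead that best replies can jump in only one direction. As in \cite{NS18}, a firm's behavior is described in terms of the Logit denominator.

Section \ref{SEC:None} constructs a market without an equilibrium above every threshold. One firm, with linear utilities and quadratic costs, has a best reply that jumps, and a small rival always pushes it to the other side of the jump. The direction of the jump determines what kind of rival is needed. This accounts for the different cases of the classification.

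Only pure strategies are considered, costs are additive across products, and there is always an outside good. The assumption of finite price sensitivity excludes utilities whose slope is unbounded. An appendix collects examples of utilities and the elementary properties of $K$.

\section{Bertrand Competition with Economies of Scale}
\label{SEC:Model}

This section introduces the assumptions, states the main theorem, and derives the first-order conditions. The notation largely follows \cite{MS10}; in particular, $D$ denotes differentiation.

\subsection{Assumptions}

There are $F\ge2$ firms and $J$ products. Firm $f$ owns the nonempty set $\set{J}_f$ of products, and these sets partition $\{1,\dotsc,J\}$. Product $j$ has price $p_j\in[0,\infty]$ and utility $u_j(p_j)=v_j+w_j(p_j)$. The outside good has utility $\vartheta\in\R$. Shares and profits are
\begin{equation*}
s_j=\frac{e^{u_j(p_j)}}{e^\vartheta+\sum_k e^{u_k(p_k)}},
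\qquad
\pi_f=\sum_{j\in\set{J}_f}\big(p_js_j-C_j(s_j)\big),
\end{equation*}
where a product with an infinite price has zero share and zero revenue. An \emph{equilibrium} is a price vector at which each firm's prices globally maximize its profit, given the other prices.

\begin{assumption}
\label{ASS:Utility}
Each $w_j$ is twice continuously differentiable on $[0,\infty)$, with $Dw_j<0$, and satisfies the following.
\begin{itemize}
\item[(a)] For some $\lambda>1$, $Dw_j(p)\le-\lambda/p$ for all large $p$.
\item[(b)] $\omega_j=D^2w_j/(Dw_j)^2<1$ everywhere.
\item[(c)] The {\bfseries price sensitivity} $\alpha_j=\sup_{p\ge0}\abs{Dw_j(p)}/(1-\omega_j(p))$ is finite.
\end{itemize}
\end{assumption}

Conditions (a) and (b) are those of \cite{MS10}, where $w_j$ is said to eventually decrease sufficiently quickly and to have sub-quadratic second derivatives. Condition (c) supplies a unit in which to measure costs. The linear utility $w_j(p)=-\alpha p$ has sensitivity $\alpha$. We write $m_j=1/\alpha_j$.

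\begin{assumption}
\label{ASS:Cost}
Each $C_j$ is strictly increasing and twice continuously differentiable on $[0,1]$, with $C_j(0)=0$ and
\begin{equation*}
\alpha_jD^2C_j\ge-\kappa .
\end{equation*}
\end{assumption}

Marginal cost is denoted by $c_j=DC_j$. Convex costs are the case $\kappa=0$.

\begin{definition}
A {\bfseries structure} consists of the partition $\{\set{J}_f\}$ and positive numbers $\alpha_1,\dotsc,\alpha_J$. Its {\bfseries spread} is
\begin{equation*}
\rho=\max_f\max_{j,k\in\set{J}_f}\alpha_j/\alpha_k .
\end{equation*}
For $\kappa\ge0$, a {\bfseries $\kappa$-market} with this structure is a choice of $\vartheta$, of utilities that satisfy Assumption \ref{ASS:Utility} with sensitivities $\alpha_j$, and of costs that satisfy Assumption \ref{ASS:Cost}. The market is {\bfseries linear} if $w_j(p)=-\alpha_jp$ for all $j$.
\end{definition}

\subsection{The Thresholds}

Define $K(\rho)$ by
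\begin{equation}
\label{EQN:K}
\frac1{K(\rho)}=\max_{0\le q\le1}\;q(1-q)\left(1+\rho q+\frac{1-q}{\rho}\right).
\end{equation}
This function is strictly decreasing on $[1,\infty)$, with $K(1)=2$, $K(2)=\sqrt3$, and $K(\rho)\sim27/(4\rho)$ as $\rho\to\infty$; see Appendix \ref{APP}. Numerically, it crosses $1$ near $\rho=5.1$.

\begin{theorem}
\label{THM:Main}
Fix a structure with $F\ge2$ and spread $\rho$, and let $T$ and $T_{\mathrm{lin}}$ be given by Table \ref{TAB}.
\begin{itemize}
\item[(i)] Every $\kappa$-market with this structure has an equilibrium if, and only if, $\kappa\le T$.
\item[(ii)] Every linear $\kappa$-market with this structure has an equilibrium if, and only if, $\kappa\le T_{\mathrm{lin}}$.
\end{itemize}
In any equilibrium, prices are finite and exceed marginal costs.
\end{theorem}

\begin{table}[ht]
\caption{The largest $\kappa$ that guarantees an equilibrium.}
\label{TAB}
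\begin{tabular}{lcc}
\hline
Multi-product firms & All utilities ($T$) & Linear utilities ($T_{\mathrm{lin}}$)\\
\hline
None & $27/4$ & $27/4$\\
Exactly one & $\max\{1,K(\rho)\}$ & $\max\{1,K(\rho)\}$\\
Two or more & $K(\rho)$ & $\max\{1,K(\rho)\}$\\
\hline
\end{tabular}
\end{table}

The ``if'' parts are Theorems \ref{THM:Concave} and \ref{THM:Monotone}, the ``only if'' parts are Theorem \ref{THM:None}, and the last sentence is Lemma \ref{LEM:FOC}.

\subsection{Stationarity}

It is convenient to let firms choose the \emph{attractions} $a_j=e^{u_j(p_j)}\in[0,\bar a_j]$, where $\bar a_j=e^{u_j(0)}$. Let $p_j(a)$ be the price at which the attraction is $a$, and put
\begin{equation*}
r_j(a)=a\,p_j(a),\qquad n_j(a)=\frac1{\abs{Dw_j(p_j(a))}} .
\end{equation*}
Since $Dp_j=-n_j/a$, we have
\begin{equation}
\label{EQN:r}
Dr_j=p_j-n_j,\qquad D^2r_j=-\frac{n_j(1-\omega_j)}{a}\le-\frac{m_j}{a}.
\end{equation}
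Assumption \ref{ASS:Utility}(a) gives $r_j(a)\to0$ and $Dr_j(a)\to\infty$ as $a\downarrow0$. We set $r_j(0)=0$. The positive function $an_j=r_j-aDr_j$ has derivative at least $m_j$, so
\begin{equation}
\label{EQN:n}
n_j\ge m_j .
\end{equation}

When a single firm is under discussion, sums run over its products. We write $A=\sum_j a_j$ for its attraction, $B>0$ for the combined attraction of its rivals and the outside good, and
\begin{equation*}
H=A+B,\qquad S=\sum_js_j=A/H,\qquad t=1-S=B/H .
\end{equation*}
We call $H$ the \emph{total}. The firm's profit is
\begin{equation}
\label{EQN:Profit}
\pi=\sum_j\Big(\frac{r_j(a_j)}{H}-C_j\Big(\frac{a_j}{H}\Big)\Big).
\end{equation}
This is continuous in the attractions and $B$. Hence the firm has a best reply to every $B$, and the best-reply correspondence has a closed graph.

The next lemma is the $\zeta$ fixed-point equation of \cite{MS10}. It uses no curvature assumption on costs.

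\begin{lemma}
\label{LEM:FOC}
At any best reply, $0<a_j<\bar a_j$ for all of the firm's products, and $\mu=\sum_js_j(p_j-c_j(s_j))$ satisfies
\begin{equation}
\label{EQN:FOC}
p_j-c_j(s_j)=\mu+n_j,\qquad t\mu=\sum_js_jn_j>0 .
\end{equation}
\end{lemma}

\begin{proof}
Differentiating (\ref{EQN:Profit}) gives
\begin{equation}
\label{EQN:Grad}
H\,\frac{\partial\pi}{\partial a_j}=Dr_j(a_j)-c_j(s_j)-\mu .
\end{equation}
Because $\mu$ is bounded for fixed $B$, this tends to $\infty$ as $a_j\downarrow0$. So at a best reply each $a_j$ is positive and each derivative is nonnegative; that is, $p_j-c_j\ge\mu+n_j$. Multiplying by $s_j$ and summing gives $t\mu\ge\sum_js_jn_j>0$. Therefore $p_j>0$, the best reply is interior, and the inequalities $p_j-c_j\ge\mu+n_j$ are equalities.
\end{proof}

\section{Existence When Profits Are Concave in Shares}
\label{SEC:Concave}

The first existence result holds for all utilities and all ownership patterns.

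\begin{theorem}
\label{THM:Concave}
A $\kappa$-market has an equilibrium if $\kappa\le K(\rho)$, or if every firm has one product and $\kappa\le27/4$.
\end{theorem}

\subsection{A Covariance Inequality}

When $\rho=1$, the following lemma amounts to the familiar bound of $1/2$ on the eigenvalues of a multinomial covariance matrix \cite{Boh92}.

\begin{lemma}
\label{LEM:Ineq}
Let $s_1,\dotsc,s_n\ge0$ have sum at most one, and suppose $\alpha_j/\alpha_k\le\rho$ for all $j,k\le n$. Given $\vec z\in\R^n$, put $\bar z=\sum_js_jz_j$ and $x_j=s_j(z_j-\bar z)$. Then
\begin{equation*}
K(\rho)\sum_jm_jx_j^2\le\sum_jm_js_jz_j^2 .
\end{equation*}
If $n=1$, the constant $K(\rho)$ can be replaced by $27/4$.
\end{lemma}

\begin{proof}
For $n=1$ we have $x=s(1-s)z$, and $s(1-s)^2\le4/27$. In general, put $y_j=m_jx_j$ and $\bar y=\sum_js_jy_j$. By the Cauchy-Schwarz inequality,
\begin{equation*}
\sum_jm_jx_j^2=\sum_js_jz_j(y_j-\bar y)
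\le\Big(\sum_jm_js_jz_j^2\Big)^{1/2}\Big(\sum_j\alpha_js_j(y_j-\bar y)^2\Big)^{1/2}.
\end{equation*}
As $\sum_j\alpha_jy_j^2=\sum_jm_jx_j^2$, it suffices to prove that
\begin{equation}
\label{EQN:Dual}
\sum_j\alpha_js_j(y_j-\bar y)^2\le\frac1{K(\rho)}\sum_j\alpha_jy_j^2 .
\end{equation}
Add an index $0$ with $y_0=\alpha_0=0$ and $s_0=1-\sum_js_j$. Hold $\vec y$ and $\bar y$ fixed. The left side of (\ref{EQN:Dual}) is then linear on the polytope of probability vectors under which $\vec y$ has mean $\bar y$. It is largest at a vertex, and a vertex has at most two nonzero entries.

If the vertex puts mass $q$ on $j\neq0$ and $1-q$ on $0$, the left side is $q(1-q)^2\alpha_jy_j^2$, and $q(1-q)^2\le4/27<1/K(\rho)$. If it puts mass $q$ on $j\ne0$ and $1-q$ on $k\ne0$, the left side is
\begin{equation*}
q(1-q)\big(\alpha_j(1-q)+\alpha_kq\big)(y_j-y_k)^2 .
\end{equation*}
Now $(y_j-y_k)^2\le(m_j+m_k)(\alpha_jy_j^2+\alpha_ky_k^2)$. Label the two indices so that $\varrho=\alpha_k/\alpha_j\in[1,\rho]$. Then
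\begin{equation*}
\big(\alpha_j(1-q)+\alpha_kq\big)(m_j+m_k)=1+\varrho q+(1-q)/\varrho ,
\end{equation*}
and (\ref{EQN:Dual}) follows from (\ref{EQN:K}) and $K(\varrho)\ge K(\rho)$.
\end{proof}

\subsection{Existence of Equilibrium}

\begin{proof}[Proof of Theorem \ref{THM:Concave}]
Fix a firm and $B$. The map $\vec s\mapsto\vec a=B\vec s/t$ is a bijection from the polytope $\{\vec s\ge\vec0:Bs_j\le\bar a_jt\text{ for all }j\}$ onto the firm's box of attractions. In these variables, profit is
\begin{equation*}
\Pi(\vec s)=\sum_j\Big(\frac tB\,r_j\Big(\frac{Bs_j}{t}\Big)-C_j(s_j)\Big).
\end{equation*}
Take an interior point and a direction $\vec x$, and put $z_j=x_j/s_j+\sum_kx_k/t$. Then $\bar z=\sum_kx_k/t$, so $x_j=s_j(z_j-\bar z)$. By (\ref{EQN:r}) and Assumption \ref{ASS:Cost}, the second derivative of $\Pi$ in the direction $\vec x$ is
\begin{equation}
\label{EQN:Hessian}
\sum_j\Big(H\,D^2r_j(a_j)\,s_j^2z_j^2-D^2C_j(s_j)\,x_j^2\Big)
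\le-\sum_jm_js_jz_j^2+\kappa\sum_jm_jx_j^2 .
\end{equation}
This is nonpositive by Lemma \ref{LEM:Ineq}, so $\Pi$ is concave.

The map $\vec s\mapsto\vec a$ is linear-fractional and therefore sends convex sets to convex sets. Hence each firm's profit is quasi-concave in its own attractions. A game with compact convex strategy sets in Euclidean space, and with continuous payoffs that are quasi-concave in the player's own strategy, has a pure equilibrium \cite{Deb52}.
\end{proof}

The proof uses the $\alpha_j$ only as upper bounds for the sensitivities. Replacing each by the largest one in its firm gives a second sufficient condition, namely $D^2C_j\ge-2/\max_{k\in\set{J}_f}\alpha_k$ for all $f$ and all $j\in\set{J}_f$.

\section{Existence Without Concavity}
\label{SEC:Monotone}

When the spread is large, $K(\rho)$ is small. The next theorem gives a bound that does not depend on the spread.

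\begin{theorem}
\label{THM:Monotone}
Let $\kappa\le1$. A $\kappa$-market has an equilibrium if it is linear, or if at most one firm has several products.
\end{theorem}

The proof has two steps. First, for every firm, the total $H$ at a best reply is nondecreasing in $B$. Second, for a firm with linear utilities or a single product, the firm's own attraction $A$ rises with the total. Throughout this section, $\kappa\le1$.

\subsection{Monotonicity of the Total}

\begin{lemma}
\label{LEM:Total}
Suppose $B<B'$, and let best replies of a firm to $B$ and $B'$ produce the totals $H$ and $H'$. Then $H\le H'$.
\end{lemma}

\begin{proof}
Suppose $H'<H$. Let $\vec s$ and $\mu_0>0$ be the shares and the value of $\mu$ at the best reply to $B$. For $x\in\{H',H\}$ and $y\in[B,B']$, let $G(x,y)$ be the largest profit the firm can earn against $y$ while producing the total $x$:
\begin{equation*}
G(x,y)=\max\Big\{\sum_j\Big(\frac{r_j(x\sigma_j)}x-C_j(\sigma_j)\Big):
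0\le x\sigma_j\le\bar a_j,\ \sum_j\sigma_j=1-\frac yx\Big\}.
\end{equation*}
Since $B'<H'$, we have $0<1-y/x\le\sum_js_j$. Thus a multiple of $\vec s$ is feasible.

The $j$th summand has derivative $g_j(\sigma_j,x)=Dr_j(x\sigma_j)-c_j(\sigma_j)$. This is strictly decreasing in $x$. It is also strictly decreasing in $\sigma_j$, because
\begin{equation*}
\partial g_j/\partial\sigma_j\le-m_j(1/\sigma_j-\kappa)<0 .
\end{equation*}
So the problem is strictly concave. Its solution has every $\sigma_j>0$, since $g_j\to\infty$ as $\sigma_j\downarrow0$. Some $k$ has $\sigma_k\le s_k$, and for this $k$ we have $x\sigma_k<\bar a_k$ and $g_k(\sigma_k,x)\ge g_k(s_k,H)=\mu_0$. If $x\sigma_j=\bar a_j$ for some $j$, then $p_j=0$ and $g_j<0$, and moving share from $j$ to $k$ would raise profit. Hence no bound binds, and all the $g_j$ have a common value $\mu(x,y)\ge\mu_0$. By the envelope theorem,
\begin{equation*}
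\partial G/\partial y=-\mu(x,y)/x .
\end{equation*}

For fixed $y$, the sum of the $\sigma_j$ is larger at $x=H$ than at $x=H'$, so some $\sigma_j$ is larger as well. Therefore $0<\mu(H,y)<\mu(H',y)$. Integrating over $[B,B']$ gives
\begin{equation*}
G(H,B')-G(H,B)>G(H',B')-G(H',B).
\end{equation*}
But optimality requires $G(H,B)\ge G(H',B)$ and $G(H',B')\ge G(H,B')$. These three inequalities are inconsistent.
\end{proof}

\subsection{Monotonicity of a Firm's Attraction}

\begin{lemma}
\label{LEM:Linear}
For a firm with linear utilities there is a strictly increasing function $\hat A$ on $(0,\infty)$ such that $A=\hat A(H)$ at every best reply to every $B$.
\end{lemma}

\begin{proof}
Put $h=\log H$. Here $n_j=m_j$, and (\ref{EQN:FOC}) becomes
\begin{equation}
\label{EQN:Curve}
\log s_j+\alpha_jc_j(s_j)=v_j-1-h-\alpha_j\mu,
\qquad
\mu=\frac1t\sum_jm_js_j .
\end{equation}
The left side of the first equation tends to $-\infty$ at $s_j=0$, is finite at $s_j=1$, and has derivative at least $1/s_j-1>0$ in between. For fixed $h$, it therefore defines $s_j$ as a strictly decreasing function of $\mu$. The values of $\mu$ for which all $s_j$ are defined and $S<1$ form a half-line, along which $S$ falls from $1$ to $0$. On this half-line $\mu-\sum_jm_js_j/t$ has a positive derivative and runs from $-\infty$ to $\infty$. So (\ref{EQN:Curve}) has exactly one solution with $S<1$ for each $h\in\R$. It has $\mu>0$, and it is continuously differentiable in $h$ by the implicit function theorem.

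Set $\hat A(e^h)=e^hS(h)$. With dots denoting derivatives in $h$, we must show that $\dot S>-S$. Put
\begin{equation*}
\beta_j=\frac1{1/s_j+\alpha_jD^2C_j(s_j)},
\qquad\text{so that}\qquad
0<\beta_j\le\frac{s_j}{1-s_j}\le\frac{s_j}t ,
\end{equation*}
and let $E=\sum_j\beta_j$, $E_+=\sum_j\alpha_j\beta_j$ and $E_-=\sum_jm_j\beta_j$. Differentiating (\ref{EQN:Curve}) gives
\begin{equation*}
\dot s_j=-\beta_j(1+\alpha_j\dot\mu),\qquad t\dot\mu=\sum_j(\mu+m_j)\dot s_j .
\end{equation*}
Solving these equations,
\begin{equation*}
\dot\mu=-\frac{\mu E+E_-}{t+E+\mu E_+},
\qquad
\dot S=\frac{E_+E_--E^2-tE}{t+E+\mu E_+}.
\end{equation*}
The Cauchy-Schwarz inequality gives $E_+E_-\ge E^2$, and we have $E\le S/t$. Hence
\begin{equation*}
-\dot S\le\frac{tE}{t+E}\le\frac{tS}{t^2+S}<S,
\end{equation*}
where the last step uses $t-t^2=tS<S$.
\end{proof}

\begin{lemma}
\label{LEM:Single}
A single-product firm has a unique best reply $A=\phi(B)$, and $\phi$ is continuous and increasing.
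\end{lemma}

\begin{proof}
By (\ref{EQN:Hessian}) and Lemma \ref{LEM:Ineq}, profit is strictly concave in the share $s$. This gives uniqueness, and continuity follows from the closed graph. By (\ref{EQN:Grad}), $\partial\pi/\partial a$ has the sign of
\begin{equation*}
p-c(s)-\frac{n}{1-s}.
\end{equation*}
Hold $a=\phi(B)$ fixed, so that $p$ and $n$ are fixed. The expression vanishes at $s=a/(a+B)$. By (\ref{EQN:n}), its derivative in $s$ is at most $m-n/(1-s)^2<0$. Raising $B$ lowers $s$ and so makes the expression positive. The new best reply therefore exceeds $a$.
\end{proof}

\subsection{Existence of Equilibrium}

We use Tarski's theorem in the following form: a nondecreasing map of a product of compact intervals into itself has a fixed point \cite{Tar55}.

\begin{proof}[Proof of Theorem \ref{THM:Monotone}]
For each firm $f$ and each $B$, select one best reply, and let $A_f(B)$ be its attraction.

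If the market is linear, every $A_f$ is nondecreasing by Lemmas \ref{LEM:Total} and \ref{LEM:Linear}. Tarski's theorem gives $\vec x$ with $x_f=A_f(e^\vartheta+\sum_{g\ne f}x_g)$ for all $f$. The selected best replies at this point form an equilibrium.

Now let utilities be general, and let every firm other than firm $1$ have one product. For $g\ne1$, Lemma \ref{LEM:Single} shows that $B\mapsto B+A_g(B)$ is an increasing bijection from $[e^\vartheta,\infty)$ onto $[H_g,\infty)$, where $H_g=e^\vartheta+A_g(e^\vartheta)$. For $H\ge H_g$ put $\hat A_g(H)=A_g(B)$, where $B$ is the preimage of $H$. For $H<H_g$ put $\hat A_g(H)=A_g(e^\vartheta)$. Each $\hat A_g$ is nondecreasing. Define
\begin{equation*}
B_1(H)=e^\vartheta+\sum_{g\ne1}\hat A_g(H),
\qquad
\Gamma(H)=B_1(H)+A_1(B_1(H)).
\end{equation*}
The map $\Gamma$ sends $[e^\vartheta,e^\vartheta+\sum_{j=1}^J\bar a_j]$ into itself, and it is nondecreasing by Lemma \ref{LEM:Total}. Let $H$ be a fixed point. Let firm $1$ play its selected reply to $B_1(H)$, and let each $g\neq1$ play $\hat A_g(H)$. The total is then $H$, so firm $g$ faces $H-\hat A_g(H)$. Since $H\ge e^\vartheta+\hat A_g(H)\ge H_g$, its choice is a best reply.
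\end{proof}

\section{Markets Without Equilibrium Prices}
\label{SEC:None}

This section shows that none of the bounds above can be improved, for any structure.

\begin{theorem}
\label{THM:None}
Fix a structure with $F\ge2$ and spread $\rho$. In each of the following cases, some $\kappa$-market with this structure has no equilibrium:
\begin{itemize}
\item[(i)] $\kappa>27/4$;
\item[(ii)] some firm has several products, and $\kappa>\max\{1,K(\rho)\}$;
\item[(iii)] at least two firms have several products, and $K(\rho)<\kappa\le1$.
\end{itemize}
In cases (i) and (ii) the market can be taken to be linear, with costs that are at most quadratic. In case (iii) one utility is concave, the others are linear, and all firms but one have convex costs.
\end{theorem}

\subsection{Jumps in Best Replies}

\begin{definition}
\label{DEF:Jump}
Let $\nu\in\{1,-1\}$ and $0<B^*<H^*$. A firm has a {\bfseries jump of sign $\nu$} at $(B^*,H^*)$ if there is $\delta\in(0,B^*)$ such that every best reply to every $B$ with $\abs{B-B^*}<\delta$ has $H\ne H^*$ and, when $B\ne B^*$, satisfies
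\begin{equation*}
\sign(H-H^*)=\nu\sign(B-B^*).
\end{equation*}
\end{definition}

It is enough to check these properties with $S$ and some $S^*\in(0,1)$ in place of $H$ and $H^*$. Indeed, the closed graph then keeps $S$ bounded away from $S^*$ for $B$ near $B^*$. Since $H=B/(1-S)$, the properties hold for $H^*=B^*/(1-S^*)$ and a smaller $\delta$.

The firms in this subsection have linear utilities and costs
\begin{equation}
\label{EQN:Quad}
C_j(s)=\gamma_js-\tfrac12\kappa_jm_js^2,\qquad 0\le\kappa_j\le\kappa,\qquad\gamma_j=1+\kappa m_j ,
\end{equation}
which satisfy Assumption \ref{ASS:Cost}. Put $b=\log B$ and $W=\sum_jm_js_j$. Then $p_j=m_j(v_j-b-\log s_j+\log t)$, and profit is
\begin{equation}
\label{EQN:LinProfit}
\Pi(\vec s;b)=\sum_j\Big(\ell_js_j-m_js_j\log s_j+\tfrac12\kappa_jm_js_j^2\Big)+W(\log t-b).
\end{equation}
The coefficients $\ell_j=m_jv_j-\gamma_j$ can be given any values by choosing the $v_j$.

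The constraint that prices be nonnegative can be ignored. Since $\Pi\to-\infty$ as $t\downarrow0$, it attains its maximum on $\{\vec s\ge\vec0:S<1\}$. Every maximizer there is interior, satisfies (\ref{EQN:FOC}), and so has positive prices. Note also that $b$ enters (\ref{EQN:LinProfit}) only through $-bW$. Adding two optimality inequalities shows that, for any best replies to $b$ and $b'$,
\begin{equation}
\label{EQN:W}
b<b'\quad\Longrightarrow\quad W\ge W' .
\end{equation}

\begin{lemma}
\label{LEM:Down}
For suitable $v_j$ and costs (\ref{EQN:Quad}), a firm has a jump of sign $-1$ if (i) it has one product and $\kappa>27/4$, or (ii) it has two products with equal sensitivities and $\kappa>2$.
\end{lemma}

\begin{proof}
In both cases $W=mS$, where $m$ is the common value of the $m_j$. The optimal values of $S$ maximize $\Phi(S)-mbS$, where $\Phi(S)=\max\{\Pi(\vec s;0):\sum_js_j=S\}$. Suppose that
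\begin{equation}
\label{EQN:Chord}
\Phi(S^*+\varepsilon)+\Phi(S^*-\varepsilon)>2\Phi(S^*)
\end{equation}
for some $S^*\in(0,1)$ and $\varepsilon>0$. Then $S^*$ is not optimal for any $b$. Since $\Phi$ is bounded above, every optimal $S$ lies above $S^*$ when $b$ is very negative, and below $S^*$ when $b$ is very large. By (\ref{EQN:W}), there is $b^*$ such that $S>S^*$ for $b<b^*$ and $S<S^*$ for $b>b^*$. This is a jump of sign $-1$, so it remains to arrange (\ref{EQN:Chord}).

(i) Take $\kappa_1=\kappa$. Then $D^2\Phi(S)=m\big(\kappa-S^{-1}(1-S)^{-2}\big)$, which is positive at $S^*=1/3$.

(ii) Choose $2<\kappa_2<\kappa_1\le\kappa$ and $S^*\in(4/(\kappa_1+\kappa_2),1)$. Put $\Delta=m(\kappa_1-\kappa_2)/2$, and choose $\ell_1-\ell_2=-\Delta S^*$. In the coordinates $\vec s=(S/2+d,S/2-d)$,
\begin{equation*}
\Pi(\vec s;0)=\Pi_0(S,d)+\Delta(S-S^*)d,
\end{equation*}
where $\Pi_0$ is even in $d$ and smooth for $\abs d<S/2$. The second derivative of $\Pi_0(S^*,\cdot)$ at $0$ is $m(\kappa_1+\kappa_2-4/S^*)>0$, and its slope tends to $-\infty$ as $d\uparrow S^*/2$. So it is maximized at a pair $\pm d^*$ with $0<d^*<S^*/2$. For $S$ near $S^*$, using the better of $\pm d^*$ gives
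\begin{equation*}
\Phi(S)\ge\Pi_0(S,d^*)+\Delta d^*\abs{S-S^*},
\end{equation*}
with equality at $S^*$. This implies (\ref{EQN:Chord}) for small $\varepsilon$.
\end{proof}

With unequal sensitivities we construct a jump in the opposite direction. As its rivals become more attractive, the firm switches toward its more price-sensitive product, and its market share jumps up.

\begin{lemma}
\label{LEM:Up}
Suppose a firm has two products with $m_1/m_2=\rho>1$, and $\kappa>K(\rho)$. For suitable $v_j$ and costs (\ref{EQN:Quad}), it has a jump of sign $+1$.
\end{lemma}

\begin{proof}
For $q\in[0,1]$, put $(q_1,q_2)=(q,1-q)$, $m(q)=m_1q_1+m_2q_2$, and
\begin{equation*}
\varphi(q)=\sum_jm_j\big(\tfrac12\kappa q_j^2-q_j\log q_j\big)+m(q)\log m(q).
\end{equation*}
The identity $(m_1q_2+m_2q_1)m(q)-(m_1-m_2)^2q_1q_2=m_1m_2$ gives
\begin{equation*}
D^2\varphi(q)=(m_1+m_2)\left(\kappa-\frac1{q(1-q)\big(1+\rho q+(1-q)/\rho\big)}\right).
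\end{equation*}
By (\ref{EQN:K}), this is positive at some $q^*\in(0,1)$. So $q^*$ does not maximize $\varphi(q)-b\,m(q)$ for any $b$. Choose $b_-<b_+$ so that all maximizers exceed $q^*$ at $b_-$, and all are less than $q^*$ at $b_+$. Put $W^*=m(q^*)$.

Take $\kappa_1=\kappa_2=\kappa$ and $\ell_j=M+m_j(1+\log M)$, with $M\ge2$. Use the coordinates $\tau=Mt\in(0,M]$ and $q$, with $\vec s=(1-\tau/M)(q_1,q_2)$. Then (\ref{EQN:LinProfit}) reads
\begin{equation}
\label{EQN:Scaled}
\Pi-M=-\tau+W(1+\log\tau-b)+\sum_jm_j\big(\tfrac12\kappa s_j^2-s_j\log s_j\big).
\end{equation}
Uniformly in $M$, $q$ and $b\in[b_-,b_+]$, this is $-\tau+W\log\tau+O(1)$. We have $W\le m_1$ always, and $W\ge m_2/2$ when $\tau\le1$. Comparison with $\tau=1$ therefore confines the optimal $\tau$ to a compact subset of $(0,\infty)$ that does not depend on $M$ or $b$.

On that set, as $M\to\infty$, (\ref{EQN:Scaled}) converges uniformly to the same expression with $q_j$ in place of $s_j$ and $m(q)$ in place of $W$. For each $q$, the limit is maximized only at $\tau=m(q)$, where it equals $\varphi(q)-b\,m(q)$. Thus, along any sequence of best replies with $M\to\infty$ and $b\in[b_-,b_+]$, every limit point has $\tau=W\ne W^*$.

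Consequently we can fix $M>W^*$ so large that the following holds. At every best reply with $b\in[b_-,b_+]$, the numbers $\tau-W^*$ and $W-W^*$ are nonzero and have the same sign. This sign is positive at $b_-$ and negative at $b_+$. By (\ref{EQN:W}), there is $b^*$ such that it is positive for $b<b^*$ and negative for $b>b^*$. The closed graph places $b^*$ strictly between $b_-$ and $b_+$. Since $S=1-\tau/M$, this is a jump of sign $+1$ with $S^*=1-W^*/M$.
\end{proof}

By the closed graph, a firm with a jump has at least two best replies to $B^*$. Profit-maximizing prices can therefore fail to be unique whenever $K(\rho)<\kappa\le1$, although Theorem \ref{THM:Monotone} applies in that range.

\subsection{Rivals That Prevent Equilibrium}

Let firm $1$ have a jump of sign $\nu$ at $(B^*,H^*)$, with $\delta$ as in Definition \ref{DEF:Jump}. We seek a firm $2$ and a number $A^*\in(0,B^*)$ with the following property. In the duopoly with $e^\vartheta=B^*-A^*$, every best reply of firm $2$, to any prices of firm $1$, has an attraction $A_2$ that satisfies
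\begin{equation}
\label{EQN:Rival}
\abs{A_2-A^*}<\delta,\qquad\sign(A_2-A^*)=-\nu\sign(H-H^*).
\end{equation}

\begin{lemma}
\label{LEM:Pennies}
A duopoly with this property has no equilibrium.
\end{lemma}

\begin{proof}
In an equilibrium firm $1$ would face $B=e^\vartheta+A_2$, so $B-B^*=A_2-A^*$. Definition \ref{DEF:Jump} gives $H\ne H^*$, and then (\ref{EQN:Rival}) gives $B\ne B^*$. Using both once more, $\sign(H-H^*)=\nu\sign(B-B^*)=-\sign(H-H^*)$, which is impossible.
\end{proof}

The next lemma shows where the threshold $1$ comes from.

\begin{lemma}
\label{LEM:RivalOne}
Suppose $\nu=-1$, or $\nu=+1$ and $\kappa>1$. Then (\ref{EQN:Rival}) can be achieved by a single-product firm with any given sensitivity $\alpha$, linear utility, and cost (\ref{EQN:Quad}).
\end{lemma}

\begin{proof}
Let the parameter $\kappa_j$ in (\ref{EQN:Quad}) be $k$, where $k=0$ if $\nu=-1$ and $k=\kappa$ if $\nu=+1$. Thus $\sign(1-k)=-\nu$. By (\ref{EQN:FOC}), a best reply with share $s$ satisfies
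\begin{equation*}
\log A_2=\theta-\chi(s),\qquad\text{where}\quad\chi(s)=\frac1{1-s}-ks,\quad\theta=v-\alpha\gamma .
\end{equation*}
Take $A^*=\varepsilon$ small, put $s^*=\varepsilon/H^*$, and choose $v$ so that $\theta=\log\varepsilon+\chi(s^*)$. Then $A_2\le e^{\theta+k}=O(\varepsilon)$. As $H\ge B^*-\varepsilon$, also $s=O(\varepsilon)$, whatever firm $1$ does.

For small $\varepsilon$, it follows that $\abs{A_2-A^*}<\delta$. Moreover, $s$ and $s^*$ lie in an interval on which $\log s+\chi(s)$ is strictly increasing and $D\chi$ has the sign of $1-k$. Since $\log s+\chi(s)=\theta-\log H$, and likewise for $s^*$ and $H^*$, we get $\sign(s^*-s)=\sign(H-H^*)$. Finally, $\log(A_2/A^*)=\chi(s^*)-\chi(s)$ has the sign $-\nu\sign(H-H^*)$.
\end{proof}

For $\kappa\le1$, Section \ref{SEC:Monotone} shows that a rival with linear utilities or a single product cannot prevent equilibrium. A rival with two products and one concave utility can, even though its costs are convex. Its first product is priced at a kink in the utility and has steeply rising marginal cost. A larger total lowers that product's share and widens its margin so much that the firm protects it by raising the price of its second product. The kink is smoothed in Section \ref{SUBSEC:Finish}.

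\begin{lemma}
\label{LEM:RivalTwo}
Suppose $\nu=+1$, and let $\alpha_3,\alpha_4>0$. Then (\ref{EQN:Rival}) can be achieved by a firm with two products, labeled $3$ and $4$, and smooth, strictly increasing, convex costs. The utility $u_4$ is linear with slope $-\alpha_4$. The utility $u_3$ is concave, strictly decreasing and piecewise linear, with one kink and final slope $-\alpha_3$.
\end{lemma}

\begin{proof}
Let $\bar A_1$ be the attraction of firm $1$ at zero prices. Put
\begin{equation*}
\bar H=H^*+B^*+\bar A_1,\quad
\varepsilon=\min\{\delta,B^*/8\},\quad
x_0=\frac{\varepsilon}{2\bar H},\quad
Z(s)=\frac{8(m_3+m_4)}{(s+x_0)^2},
\end{equation*}
and $\bar p=Z(0)+1$. Product $3$ has the positive, increasing marginal cost $c_3(s)=\bar p-Z(s)$. Its utility equals $\log\varepsilon$ at $\bar p$, with slope $-1/(\bar p+m_3)$ to the left and slope $-\alpha_3$ to the right. Product $4$ has marginal cost $1$ and $v_4=\log\varepsilon+\alpha_4+1$. The number $A^*$ chosen below lies in $(\varepsilon,2\varepsilon)$, so $H\ge e^\vartheta\ge B^*/2$.

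Consider any best reply of this firm. The proof of Lemma \ref{LEM:FOC}, with the left derivative in $a_3$ at the kink, shows that $\mu>0$ and that both prices are positive and finite. Stationarity in $a_4$ gives $p_4=1+m_4+\mu$, that is,
\begin{equation*}
a_4=\varepsilon e^{-\alpha_4\mu}<\varepsilon .
\end{equation*}

We claim that $a_3=\varepsilon$. If $a_3>\varepsilon$, then $Dr_3=p_3-\bar p-m_3<0$, so (\ref{EQN:Grad}) is negative, which is impossible. If $a_3<\varepsilon$, then (\ref{EQN:FOC}) holds with $s_3,s_4\le1/4$. Thus $\mu\le(m_3+m_4)/2$, and
\begin{equation*}
p_3-c_3(s_3)=\mu+m_3<2(m_3+m_4)\le Z(s_3).
\end{equation*}
This contradicts $p_3>\bar p$, and the claim follows.

Hence $\varepsilon<A_2<2\varepsilon$ and $B^*/2\le H\le\bar H$. With $x=\varepsilon/H\in[2x_0,1/4]$, the definition of $\mu$ becomes
\begin{equation}
\label{EQN:Mu}
\mu=xZ(x)+x\,e^{-\alpha_4\mu}(\mu+m_4).
\end{equation}
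For $\mu\ge0$, the factor $e^{-\alpha_4\mu}(\mu+m_4)$ is decreasing and at most $m_4$. So (\ref{EQN:Mu}) has a unique positive solution. For $x\in[2x_0,1/4]$ we have $(x-x_0)/(x+x_0)\ge1/3$ and $x+x_0<1$. The derivative of the right side of (\ref{EQN:Mu}) in $x$ is therefore at most
\begin{equation*}
-8(m_3+m_4)\frac{x-x_0}{(x+x_0)^3}+m_4<0 .
\end{equation*}
It follows that the solution $\mu(H)$ is strictly increasing on $[B^*/2,\bar H]$, and that $A_2=\varepsilon+\varepsilon e^{-\alpha_4\mu(H)}$ is strictly decreasing there. This function of $H$ does not involve $\vartheta$. Taking $A^*$ to be its value at $H^*$ gives (\ref{EQN:Rival}).
\end{proof}

\subsection{Non-Existence for Every Structure}
\label{SUBSEC:Finish}

\begin{lemma}
\label{LEM:Robust}
Suppose a pricing game with continuous payoffs on $[0,\infty]^J$ has no equilibrium. Then there is $\eta>0$ such that, at every price vector, some firm can gain at least $\eta$ by deviating. No game whose payoffs are uniformly within $\eta/3$ of these has an equilibrium.
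\end{lemma}

\begin{proof}
The largest gain available to any firm is a continuous, positive function on a compact set. Let $\eta$ be its minimum. The perturbation changes each gain by at most $2\eta/3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{THM:None}]
We first build a duopoly from some of the products.

In case (i), apply Lemma \ref{LEM:Down}(i) to one product of some firm, and Lemma \ref{LEM:RivalOne} to one product of another.

In case (ii), take two distinct products of one firm whose sensitivities have ratio $\rho$. They yield a jump by Lemma \ref{LEM:Down}(ii) if $\rho=1$, and by Lemma \ref{LEM:Up} if $\rho>1$. Since $\kappa>1$, Lemma \ref{LEM:RivalOne} applies to one product of any other firm.

In case (iii), $K(\rho)<1$ forces $\rho>1$. Apply Lemma \ref{LEM:Up} as before, and apply Lemma \ref{LEM:RivalTwo} to two products of another multi-product firm.

By Lemma \ref{LEM:Pennies}, none of these duopolies has an equilibrium. In case (iii), replace $u_3$ near $\bar p$ by its convolution with a narrow, smooth, symmetric probability density. The result is smooth and concave, has slopes in $[-\alpha_3,0)$, and agrees with $u_3$ outside a small neighborhood of $\bar p$. It thus satisfies Assumption \ref{ASS:Utility} with sensitivity exactly $\alpha_3$. Payoffs converge uniformly as the density narrows, so Lemma \ref{LEM:Robust} gives a smooth duopoly without an equilibrium.

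Finally, give each remaining product $j$ the utility $v_j-\alpha_jp$ and the cost $C_j(s)=s$. As these $v_j$ tend to $-\infty$, payoffs converge uniformly on $[0,\infty]^J$. The limit is the duopoly, together with prices that affect no payoff and firms that earn zero. It has no equilibrium, and Lemma \ref{LEM:Robust} completes the proof.
\end{proof}

Lemma \ref{LEM:Robust} also shows that these examples survive small changes in the $v_j$, in $\vartheta$ and in costs. Since $K(\rho)\to0$, case (iii) has the following consequence for the convexity assumption of \cite{MS10}.

\begin{corollary}
For every $\kappa>0$ there is a $\kappa$-market with two firms, two products per firm and smooth concave utilities that has no equilibrium. One of the two firms has convex costs.
\end{corollary}

\section{Conclusions}

For Logit demand with an outside good and finite price sensitivities, the economies of scale that are compatible with guaranteed existence depend on three things: the number of multi-product firms, the spread of sensitivities within firms, and whether utilities are required to be linear. Across the whole class, convexity of costs cannot be weakened by any fixed $\kappa>0$. With linear utilities it can be weakened to $\kappa=1$ and no further. The constants $27/4$ and $K(\rho)$ mark where best replies can first jump. The constant $1$ marks where a small rival with linear utility can first respond to stronger competition by raising its price.

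Two questions remain open. Near the multi-product thresholds, our examples give one firm most of the market, so larger thresholds may hold when shares are known to be bounded. The results also say nothing about the largest $\kappa$ for which equilibrium is unique.

\appendix

\section{Examples and Elementary Properties}
\label{APP}

{\em Utilities.} Let $w$ be concave and twice continuously differentiable, with $Dw(0)<0$ and $Dw(p)\to-\alpha>-\infty$. Then $\omega\le0$, so Assumption \ref{ASS:Utility} holds with sensitivity at most $\alpha$. By (\ref{EQN:n}) the sensitivity is exactly $\alpha$. Convex utilities are allowed as well. For $\lambda>1$, the utility $w(p)=-\lambda\log(1+p)$ has $\omega=1/\lambda$ and sensitivity $\lambda^2/(\lambda-1)$.

{\em The function $K$.} Let $L(\rho)=1/K(\rho)$, with (\ref{EQN:K}) read for all $\rho>0$. As a maximum of convex functions of $\log\rho$, $L$ is convex in $\log\rho$. Clearly $L(1)=1/2$, and the choice $q=1/2$ shows that $L(\rho)>1/2$ for $\rho\ne1$. Hence $L$ is strictly increasing on $[1,\infty)$. Next, $L(2)=\frac32\max_qq(1-q^2)=1/\sqrt3$. Finally, $L(\rho)/\rho\to\max_qq^2(1-q)=4/27$ as $\rho\to\infty$.

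\end{document}
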